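\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\title{Stretch sets of Lipschitz maps into targets of arbitrary dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pairs of points whose distance is preserved by a $1$-Lipschitz map from $\R^n$ to a Hilbert space form a $(2n-1)$-rectifiable set of locally finite measure, apart from pairs in a convex region on which the map is an isometry. For maps of rank at most $m<n$ into any metric space, all such pairs lie in an $(n+m)$-rectifiable set. Both dimensions are attained by smooth maps that are isometric on no nondegenerate triangle.
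\end{abstract}

\section{Introduction}

By Kantorovich duality, an optimal plan for the distance cost on $\R^n$ only moves mass between points whose distance is preserved by a certain $1$-Lipschitz function. The same condition makes sense for a $1$-Lipschitz map $f$ from $\R^n$ to any metric space $(X,d)$, and defines its \emph{stretch set}
$$\Gamma(f):=\{(x,y)\in\R^n\times\R^n:\ d(f(x),f(y))=|x-y|\}.$$
Ng \cite{Ng} proved that $\Gamma(f)$ is $(n+1)$-rectifiable when $X=\R$, and asked whether it is $(n+m)$-rectifiable when $X=\R^m$ with $m<n$.

A bound of this kind is empty once $m\ge n$. This note asks how large the stretch set can be \emph{when nothing is assumed about the dimension of the target}. If $f$ is an isometry on some open set, then $\Gamma(f)$ has the full dimension $2n$. Our main result, Theorem \ref{gap}, is that for Hilbert space targets there is no other way to exceed $2n-1$. In particular, the dimension of such a stretch set never lies strictly between $2n-1$ and $2n$.

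Two further bounds are independent of the dimension of the target. Theorem \ref{rank} gives the bound $n+m$ for maps of \emph{rank} at most $m$ into any metric space. Low rank does not force a low dimensional image, as Kaufman's rank one map of a cube onto a square shows \cite{Kau}. Theorem \ref{incr} says that for Hilbert targets, the increments $(x-y,f(x)-f(y))$ of the stretched pairs always form a set of dimension at most $n$. This contains the theorem of Ewald, Larman and Rogers \cite{ELR} on directions of segments in a convex surface, in the refined form of Fu, Pokorn\'y and Rataj \cite{FPR}. Along the way we answer Ng's question affirmatively, with a single chart.

The scalar theorem rests on a Lipschitz estimate for the directions of transport rays, as in \cite{CFM}. For maps into $\R^m$, Klartag \cite{Kla} proposed replacing rays by \emph{leaves}, the maximal sets on which $f$ is an isometry. Ciosmak \cite{Cio1} showed that leaves are convex, and constructed Lipschitz coordinates on the relative interiors of those of dimension $m$. One might hope to bound $\Gamma(f)$ by counting leaves, since a Lipschitz foliation by $k$-dimensional leaves contributes dimension $n+k$. Theorem \ref{sharp} rules this out: our bounds are attained even when every leaf is a segment or a point.

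We work instead with finitely many nearly concurrent stretched segments. The key fact is that $n$ of them, in sufficiently independent directions, force $f$ to be an \emph{exact} isometry on their convex hull, even if no two of them meet. Its proof is a stress energy argument of the kind introduced by Connelly \cite{Con} for tensegrities. For Theorem \ref{incr} we adapt the coverings by Macbeath regions of \cite{ELR}. The single chart is in the spirit of Minty's parametrization of monotone sets \cite{Min}, which was applied to optimal plans in \cite{MPW}.

Section 2 sets up notation, and Section 3 contains the upper bounds and their proofs. Section 4 gives the examples, and Section 5 lists two open problems.

\section{Preliminaries}

Throughout, $n\ge2$, $X$ is a metric space and $Y$ is a real Hilbert space of finite or infinite dimension. A map is \textbf{short} if it is $1$-Lipschitz. We identify a linear subspace with the orthogonal projection onto it. We often describe pairs by their centre and half-difference, writing
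$$E(f):=\{(c,v):\ (c+v,c-v)\in\Gamma(f)\}.$$
The sets $\Gamma(f)$ and $E(f)$ are closed and differ by a similarity of $\R^{2n}$.

\begin{definition}
A set $S\subset\R^{2n}$ is \textbf{$k$-tame} with constant $C$ if
\begin{enumerate}
\item[(a)] for $0<\rho\le r$, the part of $S$ in any ball of radius $r$ can be covered by $C(r/\rho)^k$ balls of radius $\rho$;
\item[(b)] $S$ is covered by countably many $k$-dimensional Lipschitz graphs and a set of Hausdorff dimension at most $k-1$.
\end{enumerate}
\end{definition}

\begin{remark}
A $k$-tame set is $k$-rectifiable in the usual sense, and $\mathcal H^k(S\cap B_r)\le C'r^k$ for every ball $B_r$ of radius $r$. The convention in \cite{Ng} allows no exceptional set, but does not require finite measure.
\end{remark}

\begin{definition}
A Lipschitz map $f:\R^n\to X$ has \textbf{rank at most $m$} if, for every Lipschitz $g:X\to\R^{m+1}$, the derivative of $g\circ f$ has rank at most $m$ almost everywhere.
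\end{definition}

For $X=\R^N$ this just means that $\operatorname{rank}Df\le m$ almost everywhere. By the coarea formula, it holds for any $X$ if $\mathcal H^{m+1}(f(\R^n))=0$.

\begin{definition}
The \textbf{defect} of a short map $f:\R^n\to Y$ is
$$Q(x,y):=|x-y|^2-|f(x)-f(y)|^2\ge0.$$
A \textbf{rigid region} of $f$ is a set $\{f=L\}$ with nonempty interior, where $L:\R^n\to Y$ is an affine isometric embedding.
\end{definition}

For finitely supported signed measures put $Q(\alpha,\beta):=\iint Q\,d\alpha\,d\beta$. If $\gamma$ has total mass zero, expanding the squares gives
\begin{equation}\label{id}
Q(\gamma,\gamma)=2\Big|\int f\,d\gamma\Big|^2-2\Big|\int x\,d\gamma\Big|^2.
\end{equation}
Hence probability measures $\alpha,\beta$ with the same barycentre satisfy
\begin{equation}\label{bary}
2Q(\alpha,\beta)+2\Big|\int f\,d(\alpha-\beta)\Big|^2=Q(\alpha,\alpha)+Q(\beta,\beta).
\end{equation}
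These identities imply a known fact (cf.\ \cite{Cio1}):
\begin{equation}\label{hull}
\text{if $Q=0$ on $A\times A$, then $f$ is affine and isometric on $\conv A$.}
\end{equation}
Indeed, if $\alpha$ is carried by $A$ and has barycentre $x$, then (\ref{bary}) with $\beta=\delta_x$ gives $f(x)=\int f\,d\alpha$. Applying (\ref{id}) to the difference of two such measures shows that distances are preserved.

By (\ref{hull}), rigid regions are closed and convex. Distinct ones have disjoint interiors, so there are at most countably many.

\section{Main Theorems}

\begin{theorem}[Rigidity or codimension one]\label{gap}
Let $f:\R^n\to Y$ be short, with rigid regions $R_j$. Let $\Gamma^\circ(f)$ consist of the pairs in $\Gamma(f)$ whose midpoint is interior to no $R_j$. Then
$$\Gamma(f)=\Gamma^\circ(f)\cup\bigcup_jR_j\times R_j,$$
and $\Gamma^\circ(f)$ is closed and $(2n-1)$-tame, with a constant depending only on $n$. In particular, if $\dim_H\Gamma(f)>2n-1$, then $f$ is an isometry on some ball.
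\end{theorem}

\begin{theorem}[Maps of low rank]\label{rank}
Let $1\le m<n$, and let $f:\R^n\to X$ be short and of rank at most $m$. Then $\Gamma(f)$ is $(n+m)$-tame, with a constant depending only on $n$.
\end{theorem}

\begin{theorem}[Stretched increments]\label{incr}
Let $f:\R^n\to Y$ be short. For any ball $B_r$ and $0<\rho\le r$, the set
$$\{(x-y,\,f(x)-f(y)):\ (x,y)\in\Gamma(f),\ x,y\in B_r\}\subset\R^n\times Y$$
can be covered by $C(n)(r/\rho)^n$ sets of diameter at most $C(n)\rho$. In particular, it has finite $\mathcal H^n$ measure.
\end{theorem}

\begin{proposition}[A single chart]\label{chart}
The stretch set of a short map $f:\R^n\to\R^m$ is bi-Lipschitz equivalent, with absolute constants, to a subset of $\R^{n+m}$. It is therefore contained in one Lipschitz image of $\R^{n+m}$.
\end{proposition}

\begin{remark}
These results give support theorems for vector valued transport. Let $\mu$ be an $\R^m$-valued measure on $\R^n$ with total mass zero and finite first moment. A plan is an $\R^m$-valued measure $\pi$ on $\R^n\times\R^n$ whose marginals differ by $\mu$, and its cost is $\int|x-y|\,d|\pi|$. By \cite{Cio2}, the infimal cost equals the maximum of $\int f\cdot d\mu$ over short $f:\R^n\to\R^m$. Thus any optimal plan is supported in $\Gamma(f)$ for a maximizer $f$. Proposition \ref{chart} constrains its support when $m<n$, and Theorem \ref{gap} does so for every $m$.
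\end{remark}

Theorems \ref{gap} and \ref{rank} follow from a common criterion. For vectors $v_0,\dots,v_m$, put
$$\sigma(v_0,\dots,v_m):=\min\Big\{\Big|\sum_i\lambda_iv_i\Big|:\ \sum_i\lambda_i^2=1\Big\}.$$

\begin{definition}
A set $E\subset\R^n\times\R^n$ is \textbf{$(m,\Lambda)$-thin} if any $m+1$ points $(c_i,v_i)$ of $E$ satisfy
$$\sigma(v_0,\dots,v_m)\le\Lambda\diam\{c_0,\dots,c_m\}.$$
\end{definition}

\begin{theorem}[Thin sets are tame]\label{thin}
For $1\le m<n$, every $(m,\Lambda)$-thin set is $(n+m)$-tame, with a constant depending only on $n$ and $\Lambda$.
\end{theorem}

In the arguments below, each lemma is stated where it is first needed. All of them are proved at the end of the section.

\begin{proof}[Proof of Theorem \ref{gap} assuming Theorem \ref{thin}]
The set $\Gamma^\circ(f)$ is clearly closed, and $R_j\times R_j\subset\Gamma(f)$. Suppose that the midpoint of $(x,y)\in\Gamma(f)$ is interior to $R_j=\{f=L\}$. By (\ref{hull}), both $f$ and $L$ are affine on $[x,y]$. They agree near the midpoint, so $x,y\in R_j$. This proves the decomposition.

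\begin{lemma}\label{struts}
Let $f:\R^n\to Y$ be short, and let $(c_1,v_1),\dots,(c_n,v_n)\in E(f)$ satisfy
$$\sigma(v_1,\dots,v_n)>12\sqrt n\,\diam\{c_1,\dots,c_n\}.$$
Then $f$ is an affine isometry on the convex hull of the points $c_i\pm v_i$, and $c_1$ is interior to this hull.
\end{lemma}

The conclusion places $c_1$ in the interior of a rigid region. So in the coordinates $(c,v)$, the set $\Gamma^\circ(f)$ is $(n-1,12\sqrt n)$-thin, and Theorem \ref{thin} applies.
\end{proof}

Theorem \ref{rank} follows at once from Theorem \ref{thin} and the next lemma.

\begin{lemma}\label{degree}
Under the assumptions of Theorem \ref{rank}, the set $E(f)$ is $(m,9\sqrt n)$-thin.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thin}]
Subsets of thin sets are thin, so we may assume that our set $E$ is bounded. We need two facts from linear algebra.

\begin{lemma}\label{linear}
Let $S\subset\R^n$ be bounded.
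\begin{enumerate}
\item[(i)] If $\sigma\le\eta$ on $S^{m+1}$, then $S$ lies within $\sqrt n\,\eta$ of an $m$-dimensional subspace.
\item[(ii)] If $S$ lies within $\eta$ of each of two distinct $m$-dimensional subspaces $P,P'$, then it lies within $3\eta/\|P-P'\|$ of an $(m-1)$-dimensional subspace.
\end{enumerate}
\end{lemma}

For property (a), cover the relevant centres $c$ by $C(r/\rho)^n$ balls of radius $\rho$. Over each of them, the relevant vectors $v$ lie in a ball of radius $r$ and, by (i), within $2\sqrt n\Lambda\rho$ of an $m$-dimensional subspace. They are therefore covered by $C(r/\rho)^m$ balls of radius $\rho$. This gives (a), with a constant depending only on $n$ and $\Lambda$.

For (b), constants may also depend on $E$. Let $A$ be the projection of $E$ to the first factor. For $c\in A$ and $j\ge1$ put
$$S_j(c):=\{v:\ (c',v)\in E\text{ for some $c'$ with }|c'-c|\le2^{-j}\}.$$
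By (i), this set lies within $\eta_j:=2\sqrt n\Lambda2^{-j}$ of an $m$-dimensional subspace $P_j(c)$. Call $c$ \emph{$j$-narrow} if $S_j(c)$ lies within $j^22^{-j}$ of an $(m-1)$-dimensional subspace.

A maximal $2^{-j}$-separated set of $j$-narrow points has at most $C2^{jn}$ elements. For each of them, $S_j(c)$ is covered by $Cj^{2n}2^{j(m-1)}$ balls of radius $2^{-j}$. So the part of $E$ over the $j$-narrow points is covered by $Cj^{2n}2^{j(n+m-1)}$ balls of that radius. For every $t>n+m-1$,
$$\sum_jj^{2n}2^{j(n+m-1)}2^{-jt}<\infty.$$
Hence the part of $E$ over points that are $j$-narrow for infinitely many $j$ has Hausdorff dimension at most $n+m-1$.

Now let $c$ be any other point of $A$. The set $S_{j+1}(c)\subset S_j(c)$ lies within $\eta_j$ of both $P_j(c)$ and $P_{j+1}(c)$. By (ii), for all large $j$,
$$\|P_j(c)-P_{j+1}(c)\|\le\frac{3\eta_j}{(j+1)^22^{-j-1}}\le\frac C{j^2}.$$
Thus $P_j(c)$ converges. Since the Grassmannian is separable, these points $c$ can be divided into countably many sets $A'$, each having an integer $J$ and an $m$-dimensional subspace $P$ such that
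$$\diam A'\le2^{-J},\qquad\|P_j(c)-P\|\le\tfrac12\quad\text{for all }c\in A',\ j\ge J.$$
Let $(c,v),(c',v')\in E$ with $c,c'\in A'$. If $j\ge J$ and $2^{-j}\ge|c-c'|$, then $v,v'\in S_j(c)$, so
$$|(I-P)(v-v')|\le2\eta_j+\tfrac12|v-v'|.$$
Take the largest such $j$, or let $j\to\infty$ if $c=c'$. After rearranging, we obtain
$$|(I-P)(v-v')|\le C|c-c'|+|P(v-v')|.$$
The part of $E$ over $A'$ therefore lies in a Lipschitz graph over $\R^n\times P$. This proves (b).
\end{proof}

\begin{proof}[Proof of Proposition \ref{chart}]
To each $(c,v)\in E(f)$ associate $w:=\frac12(f(c+v)-f(c-v))$.

\begin{lemma}\label{compare}
For a short map $f:\R^n\to Y$ and $(c,v),(c',v')\in E(f)$,
$$\big|\,|w-w'|^2-|v-v'|^2\,\big|\le\frac14\sum_{s,t=\pm1}Q(c+sv,c'+tv')\le|c-c'|^2.$$
\end{lemma}

It follows that $(c,v)\mapsto(c,w)$ is injective on $E(f)$, and that it and its inverse are $\sqrt2$-Lipschitz. The inverse extends to $\R^{n+m}$ by Kirszbraun's theorem.
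\end{proof}

\begin{proof}[Proof of Theorem \ref{incr}]
By translation and scaling, assume that $B_r$ is the unit ball $B$. We must cover the vectors $(v,w)$ arising from $(c,v)\in E(f)$ with $c\in B$ and $|v|\le1$. Put
$$M(c):=\{v:\ |v|\le1,\ Q(c+v,c-v)\le\rho^2\},\qquad K(c):=\conv M(c).$$
The convex body $K(c)$ is symmetric and contains $B(0,\rho/2)$. These bodies behave like Macbeath regions.

\begin{lemma}\label{macbeath}
For every $c\in\R^n$:
\begin{enumerate}
\item[(i)] $Q(x,y)\le5\rho^2$ for all $x,y\in c+\frac13K(c)$;
\item[(ii)] if $c'\in c+\frac1{180}K(c)$, then $\frac1{30}K(c)\subset K(c')\subset30K(c)$.
\end{enumerate}
\end{lemma}

Let $\theta:=1/(180\cdot901)$. Choose a maximal family of points $c_i\in B$ for which the sets $c_i+\theta K_i$ are disjoint, where $K_i:=K(c_i)$. By comparing volumes, the family is finite and $\sum_i|K_i|\le C(n)$.

Take $(c,v)$ as above. By maximality, $c+\theta K(c)$ meets some $c_i+\theta K_i$, say at $z$. By (ii), $K(c)\subset30K(z)\subset900K_i$, so $c-c_i\in901\theta K_i$. Using (ii) once more, together with $v\in M(c)$, we get
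$$c\in c_i+\tfrac1{180}K_i,\qquad v\in30K_i.$$
Assign $(c,v)$ to the index $i$. By (\ref{hull}), the shortened pair $(c,v/180)$ lies in $E(f)$, and its associated vector is $w/180$. Its endpoints lie in $c_i+\frac13K_i$. For two pairs assigned to the same index, Lemma \ref{compare} and (i) therefore give
$$|w-w'|^2\le|v-v'|^2+5\cdot180^2\rho^2.$$
Since $K_i\supset B(0,\rho/2)$, the body $30K_i$ is covered by $C(n)|K_i|\rho^{-n}$ balls of radius $\rho$. The vectors $(v,w)$ assigned to $i$ are then covered by equally many sets of diameter at most $C\rho$. Summing over $i$ finishes the proof.
\end{proof}

\begin{remark}
Let $p$ be the nearest point projection onto a closed convex set $K\subset\R^n$, and apply Theorem \ref{incr} to the short map $f=2p-\mathrm{id}$. Suppose that $[a,a+\ell e]\subset\partial K$, with $|e|=1$, lies in a supporting hyperplane with outer unit normal $\nu$. Then $(se+t\nu,\,se-t\nu)$ is a stretched increment for all $s,t\in[\ell/2,\ell]$, and it depends on $(e,\nu,s,t)$ in a bi-Lipschitz way. So for fixed $\ell>0$ and bounded $a$, the pairs $(e,\nu)$ are covered by $O(\rho^{2-n})$ balls of radius $\rho$. This recovers \cite[Theorem A]{FPR}, and with it the theorem of \cite{ELR}.
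\end{remark}

It remains to prove the lemmas.

\begin{proof}[Proof of Lemma \ref{struts}]
Write $A:=\{c_i\pm v_i:1\le i\le n\}$, $\rho:=\diam\{c_i\}$ and $\sigma:=\sigma(v_1,\dots,v_n)$. The square matrix with rows $v_i$ has least singular value $\sigma$. Hence for every unit vector $e$,
$$\max_{a\in A}e\cdot(a-c_1)\ge\max_i|e\cdot v_i|-\rho\ge\frac\sigma{\sqrt n}-\rho>11\rho.$$
So $\conv A$ contains a ball about $c_1$ of radius greater than $11\rho$. For each $i$, we can therefore choose a probability measure $\beta_i$ on $A$ with barycentre $c_1+11(c_1-c_i)$. The probability measures
$$\alpha_i:=\tfrac{11}{24}\big(\delta_{c_i+v_i}+\delta_{c_i-v_i}\big)+\tfrac1{12}\beta_i$$
then all have barycentre $c_1$.

Let $q$ be the maximum of $Q$ on $A\times A$. Since $Q(c_i+v_i,c_i-v_i)=0$, for every $i$ we have
$$Q(\alpha_i,\alpha_i)\le\Big(1-\frac{121}{144}\Big)q=\frac{92}{576}\,q.$$
The maximum is attained between an endpoint of some segment $i$ and an endpoint of some segment $k$. For these indices,
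$$Q(\alpha_i,\alpha_k)\ge\Big(\frac{11}{24}\Big)^2q=\frac{121}{576}\,q.$$
Now (\ref{bary}) gives $121q\le92q$. Thus $q=0$, and (\ref{hull}) completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{degree}]
Let $(c,v)\in E(f)$. Since $f$ is short and $d(f(c+v),f(c-v))=2|v|$, for every $\xi\in\R^n$ we have
$$2|v|-|v-\xi|\le d(f(c+\xi),f(c-v))\le|v+\xi|.$$
The arithmetic-geometric mean inequality gives $|v||v\pm\xi|\le|v|^2\pm v\cdot\xi+\frac12|\xi|^2$. Hence the Lipschitz function $g(p):=|v|\,d(p,f(c-v))-|v|^2+v\cdot c$ on $X$ satisfies
\begin{equation}\label{touch}
|g(f(z))-v\cdot z|\le\tfrac12|z-c|^2\qquad\text{for all }z\in\R^n.
\end{equation}

Now take $(c_i,v_i)\in E(f)$ for $0\le i\le m$. Translate so that $c_0=0$, and fix any $\rho>\diam\{c_i\}$. Let $g_i$ be the corresponding functions, let $u:=(g_0,\dots,g_m)\circ f$, and let $V$ be the matrix with rows $v_i$. By (\ref{touch}),
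$$|u(z)-Vz|\le\tfrac92\sqrt n\,\rho^2\qquad\text{for }|z|\le2\rho.$$
Suppose that $\sigma:=\sigma(v_0,\dots,v_m)>9\sqrt n\,\rho$. Then $V$ maps $W:=\operatorname{span}\{v_i\}$ bijectively onto $\R^{m+1}$, with an inverse $G$ of norm $1/\sigma$. Fix $b\in W^\perp$ with $|b|\le\rho$ and $y\in\R^{m+1}$ with $|y|\le\sigma\rho/2$. The continuous map
$$a\mapsto G\big(y+Va-u(a+b)\big)$$
sends the closed $\rho$-ball of $W$ to itself, because $Vb=0$. Brouwer's theorem gives a fixed point $a$, and then $u(a+b)=y$.

Thus $u(W+b)$ contains a ball for every such $b$. On the other hand, $\operatorname{rank}Du\le m$ almost everywhere. By Fubini's theorem and the area formula, $u(W+b)$ is null for almost every $b$ (for $b=0$, if $W=\R^n$). This contradiction shows that $\sigma\le9\sqrt n\,\rho$. Let $\rho$ decrease to $\diam\{c_i\}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{linear}]
(i) We may assume that $S$ is compact and nonempty. Choose $v_1,\dots,v_m\in S$ maximizing $\omega:=|v_1\wedge\dots\wedge v_m|$. If $\omega=0$, then $S$ spans fewer than $m$ dimensions. Otherwise let $v_0\in S$. A unit vector in $\R^{m+1}$ has a coordinate of size at least $1/\sqrt n$, so one of $v_0,\dots,v_m$ lies within $\sqrt n\,\eta$ of the span of the others. By maximality, $|v_0\wedge\dots\wedge v_m|\le\sqrt n\,\eta\,\omega$. Hence $v_0$ lies within $\sqrt n\,\eta$ of $\operatorname{span}\{v_1,\dots,v_m\}$.

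(ii) As the subspaces have equal dimension, $\theta:=\|P-P'\|=\|(I-P')P\|\le1$. Let $e\in P$ be a unit right singular vector of $(I-P')P$ for the singular value $\theta$. For $v\in S$,
$$\theta|e\cdot v|\le|(I-P')Pv|\le|(I-P')v|+|(I-P)v|\le2\eta.$$
So $v$ lies within $\eta+2\eta/\theta\le3\eta/\theta$ of $P\cap e^\perp$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{compare}]
Let $T$ be the sum of the four defects. For $\gamma=\delta_{c+v}-\delta_{c-v}-\delta_{c'+v'}+\delta_{c'-v'}$ we have $|Q(\gamma,\gamma)|\le2T$, while (\ref{id}) gives $Q(\gamma,\gamma)=8|w-w'|^2-8|v-v'|^2$. This is the first inequality.

For $\gamma=\delta_{c+v}+\delta_{c-v}-\delta_{c'+v'}-\delta_{c'-v'}$ we have $Q(\gamma,\gamma)=-2T$, while (\ref{id}) gives $Q(\gamma,\gamma)\ge-8|c-c'|^2$. This is the second.
\end{proof}

\begin{proof}[Proof of Lemma \ref{macbeath}]
(i) Write $K=K(c)$. For $v,v'\in M(c)$, apply (\ref{bary}) to $\frac12(\delta_{c+v}+\delta_{c-v})$ and $\frac12(\delta_{c+v'}+\delta_{c-v'})$. This gives $Q(c+v,c+v')\le2\rho^2$. So all defects within $A_0:=c+M(c)$ are at most $2\rho^2$.

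Suppose more generally that $\conv A=c+K$ and that all defects within $A$ are at most $\varepsilon$. Let $p\in A$ and $x\in c+\frac13K$. By the symmetry of $K$, we have $x\in\frac13p+\frac23(c+K)$. So $x$ is the barycentre of a finitely supported probability measure $\alpha$ on $A$ with $\alpha(\{p\})\ge\frac13$. By (\ref{bary}),
$$\tfrac23Q(p,x)\le2Q(\alpha,\delta_x)\le Q(\alpha,\alpha)\le\varepsilon.$$
Taking $A=A_0$ shows that all defects within $A_0\cup\{x\}$ are at most $3\rho^2$. Taking $A=A_0\cup\{x\}$ then gives $Q(x,y)\le\frac92\rho^2$ for every $y\in c+\frac13K$.

(ii) We first show that for all $z,v$ and $0<t<1$,
\begin{equation}\label{scale}
Q(z+tv,z-tv)\le t\,Q(z+v,z-v).
\end{equation}
Put $\ell=2|v|$ and $a=|f(z+tv)-f(z-tv)|$. Shortness of $f$ and the Cauchy--Schwarz inequality give
$$|f(z+v)-f(z-v)|^2\le(a+(1-t)\ell)^2\le a^2/t+(1-t)\ell^2,$$
which rearranges to (\ref{scale}).

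If $c'\in c+\frac16K$ and $v\in\frac16K$, then $Q(c'+v,c'-v)\le5\rho^2$ by (i), so $v/5\in M(c')$ by (\ref{scale}). Thus $c'\in c+\frac16K$ implies $\frac1{30}K\subset K(c')$. If $c'\in c+\frac1{180}K$, this inclusion gives $c\in c'+\frac16K(c')$. Exchanging the roles of $c$ and $c'$ yields $\frac1{30}K(c')\subset K$.
\end{proof}

\section{Sharpness of Theorems \ref{gap}, \ref{rank} and \ref{incr}}

The orthogonal projection onto $\R^m$ attains the bound in Theorem \ref{rank}, and for $m=n-1$ the bound in Theorem \ref{gap}. The function $f(x)=|x|$ attains the bound in Theorem \ref{incr}.

Theorem \ref{gap} fails for general normed targets. Let $A\subset S^{n-1}$ be closed, symmetric, nowhere dense and of positive measure, and put $\|v\|:=\max_{e\in A}e\cdot v$. The identity map from Euclidean space to $(\R^n,\|\cdot\|)$ is short, and preserves the length of exactly those segments whose direction lies in $A$. Its stretch set has positive Lebesgue measure, although it is an isometry on no ball.

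We now show that the extremal dimensions do not require large leaves.

\begin{theorem}\label{sharp}
For $1\le m<n$ there is a $C^\infty$ short map $f:\R^n\to\R^m$ whose leaves are all segments or points, and for which $\dim_H\Gamma(f)=n+m$.
\end{theorem}

\begin{proof}
Write points of $\R^n$ as $(x,t)\in\R^m\times\R^{n-m}$.

\begin{lemma}\label{realize}
Let $Z\subset\R^n$ be compact, with convex or empty slices $Z_t:=\{x:(x,t)\in Z\}$. There is a $C^\infty$ short map $f:\R^n\to\R^m$ which preserves the distance between two distinct points exactly when both lie in $Z$ and have the same coordinate $t$.
\end{lemma}

Let $T_0$ be the compact set of numbers $\sum_{k\ge1}d_k2^{-k}$ with $d_k\in\{0,1\}$ and $d_{4^j}=0$ for all $j\ge1$. On $T_0$ these digits are unique and continuous. Put $T:=T_0\times[0,1]^{n-m-1}$. Define a continuous map $(a,b):T\to[0,1]^m\times[0,1]^m$ by applying a continuous surjection $\{0,1\}^{\mathbb N}\to[0,1]^{2m}$ to the digits $(d_{2\cdot4^j})_{j\ge1}$ of the first coordinate.

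Fix those digits, and choose the unconstrained ones by fair coin tosses. The resulting measure on $T_0$ gives each interval of length $2^{-k}$ mass $O(k2^{-k})$. By the mass distribution principle, every fibre of $(a,b)$ has Hausdorff dimension $n-m$. Let $G$ be the graph of $(a,b)$. Eilenberg's inequality \cite[Theorem 7.7]{Mat} gives
$$\int^*_{[0,1]^{2m}}\mathcal H^s\big((a,b)^{-1}(y)\big)\,dy\le C\,\mathcal H^{s+2m}(G).$$
The left side is infinite for $0<s<n-m$, so $\dim_HG\ge n+m$.

Apply Lemma \ref{realize} to $Z:=\{(x,t):t\in T,\ x\in[a(t),b(t)]\}$. Every leaf of the resulting map is a segment or a point. Its stretch set contains the pairs $((a(t),t),(b(t),t))$, which form a bi-Lipschitz copy of $G$. The matching upper bound is Proposition \ref{chart}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{realize}]
Choose $R$ with $Z\subset B(0,R)$, and let $\Omega$ be the open ball $B(0,2R)$. Put $h(s):=e^{-1/s}$ for $s>0$ and $h(s):=0$ otherwise. Then $0\le h'\le1$ and $h(s)^2\le s^2h'(s)$.

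Fix $(x_0,t_0)\in\Omega\setminus Z$. The unit vectors $e$ with $e\cdot x_0>\sup_{x\in Z_{t_0}}e\cdot x$ form a nonempty open subset of $S^{m-1}$, so they include a basis of $\R^m$. For each $e$ in this basis, compactness of $Z$ gives $\kappa<e\cdot x_0$ such that $e\cdot x<\kappa$ on $Z_t$ for all $t$ in a neighbourhood of $t_0$. Let $\chi$ be smooth and compactly supported in that neighbourhood, with $\chi(t_0)\ne0$, and set
$$g(x,t):=x-\chi(t)^2h(s)\,e,\qquad s:=e\cdot x-\kappa.$$
Then $g(x,t)=x$ on $Z$. The component of $g$ orthogonal to $e$ is that of $x$. The component $e\cdot g$ depends only on $(s,t)$, and on $\Omega$ its squared gradient is
$$(1-\chi^2h')^2+4\chi^2|\nabla\chi|^2h^2\le1-\chi^2h'\big(2-\chi^2h'-4s^2|\nabla\chi|^2\big)\le1-\chi^2h',$$
provided that $\chi$ is small enough in $C^1$. So $\|Dg\|\le1$ on $\Omega$. Moreover, near $(x_0,t_0)$, the derivative $Dg$ preserves the length of a vector $(\xi,\tau)$ only if $e\cdot\xi=0$ and $\tau=0$. Thus, near this point, no nonzero vector has its length preserved by the derivatives of all $m$ maps.

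Cover $\Omega\setminus Z$ by countably many such neighbourhoods, and list the resulting maps as $g_1,g_2,\dots$. Let $F:=\sum_j\lambda_jg_j$, where the $\lambda_j>0$ sum to $1$ and decrease fast enough for $F$ to be smooth on $\Omega$. Then $F(x,t)=x$ on $Z$, and $\|DF\|\le1$ on $\Omega$, with strict inequality off $Z$.

Finally, choose a smooth $\varphi:[0,\infty)\to[0,2R)$ with $\varphi(r)=r$ for $r\le R$ and $0<\varphi'(r)<1$ for $r>R$. The map $f(z):=F(\varphi(|z|)z/|z|)$ is smooth and short on $\R^n$, equals $x$ on $Z$, and has $\|Df\|<1$ off $Z$. If it preserves the distance between two distinct points, the segment joining them must lie in $Z$, and then their coordinates $t$ agree. The converse is immediate.
\end{proof}

\section{Further Questions}

Our proof of Theorem \ref{thin} leaves an exceptional set of lower dimension, which we do not know how to remove. Proposition \ref{chart} has no such set.

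\medskip\noindent\textbf{Question 1:} Is every $(m,\Lambda)$-thin set contained in countably many Lipschitz images of $\R^{n+m}$?

\medskip
Theorem \ref{gap} fails for normed targets, but parts of (\ref{bary}) survive as inequalities in spaces of nonpositive curvature.

\medskip\noindent\textbf{Question 2:} Let $f$ be a short map from $\R^n$ to a CAT(0) space with $\dim_H\Gamma(f)>2n-1$. Must $f$ be an isometry on some ball?

\end{document}
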